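# Optimal Parameter Transfer in Linear Models With Arbitrary Designs and Unknown Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for high-dimensional parameter transfer usually require every task to have a well-conditioned design. This paper studies linear models with arbitrary fixed designs, where the noise vector is sub-Gaussian with an unknown and possibly dependent law. We show that one form of estimator is always optimal: minimize a fused-regularizer subject to a polyhedral constraint on the residuals. Given any competing procedure, some such constraint matches its error guarantee up to a universal constant, at all source-target distances simultaneously and in any seminorm loss. The minimax error is the size of the largest random parameter whose signal is itself sub-Gaussian. These statements hold as written for symmetric convex target classes. For $s$-sparse targets, upper bounds at sparsity $s$ match lower bounds at sparsity $2s$. We further show that the target-only minimax rate can be guaranteed at no extra cost, and that an unknown source-target distance costs at most the square root of an iterated logarithm, which is sharp. The general constraint is obtained by an existence argument, and no efficient algorithm is claimed.

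**Keywords:** transfer learning, covariate shift, minimax optimality, Dantzig selector, nonasymptotic theory.

## 1. Introduction

Transfer learning supplements a small target sample with samples from related sources. In parameter transfer, the relation is that each source parameter lies within some distance $h$ of the target parameter. The covariates and the noise may differ freely across tasks. A good procedure should gain as much as the sources allow, without knowing $h$, and should not be harmed when they are useless.

He et al. (2026) pursue this goal with *TransMission*, which combines a fused-regularizer with a constraint on the target gradient. Take an $s$-sparse target in $\mathbb R^p$, $n_T$ target observations, $K$ sources and $N$ observations in total. They bound the squared error by a multiple of

$$\frac{s\log p}{N}+\Big(h\sqrt{\frac{\log p}{n_T}}\Big)\wedge\big(C_\Sigma^2h^2\big)\wedge\frac{s\log p}{n_T},\tag{1}$$

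where $C_\Sigma$ measures the distribution shift. The bound assumes $n_T\gg Ks\log p$, together with restricted strong convexity and smoothness in every task. They name the relaxation of these curvature conditions and the treatment of nonparametric models as future work.

Severe covariate shift violates exactly these conditions. A feature may never vary at one site, or two features may be collinear in the target and separated only by the sources. The attainable accuracy then depends on the designs in detail. This raises two questions. What is the best accuracy for the designs actually at hand? Can a fused-regularizer with a residual constraint always attain it?

### 1.1 Contribution of this paper

We answer both questions for linear models with fixed designs and an unknown sub-Gaussian noise law. No condition is placed on the designs, the sample sizes, the number of sources or the dimension, which may be infinite.

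Theorem 2 is the main result. Suppose that any estimator guarantees error $\rho(h)$ at each distance $h$. Then minimizing the fused-regularizer over a suitable Dantzig-type constraint guarantees error $c\rho(h)$ at each $h$, with $c$ universal. For sparse targets, the competitor is evaluated at sparsity $2s$ and our estimator at sparsity $s$. The competitor only needs to work for nearly Gaussian noise, whose negative log-density has Hessian between $I$ and $2I$. The proof identifies a condition on the designs that replaces restricted strong convexity and is both necessary and sufficient in the same sense.

Theorem 4 gives a formula for the minimax error, with no logarithmic gap and with the same proviso on sparsity. Theorem 6 and Proposition 7 determine the worst-case price of not knowing $h$ and rule out negative transfer in minimax rate. We evaluate the rate in two cases. For linear regression under curvature conditions, we remove $C_\Sigma$ from (1) and need only $n_T\gtrsim s\log p$. For orthogonal designs with arbitrary column norms, we obtain an explicit rate up to a logarithm. Theorem 10 gives a counterpart of the main result for heavy-tailed noise, with constant 6.

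### 1.2 Related Work

Li et al. (2022) and Tian and Feng (2023) proved minimax lower bounds for sparse transfer with homogeneous, well-conditioned designs. Li et al. (2024) and He et al. (2024, 2026) improved robustness to covariate shift while keeping curvature conditions. Chakraborty and Maity (2026) study adaptation to unknown Euclidean source distances, based on independent sub-Gaussian summary statistics. Their distances vary separately across sources, whereas our classes are nested in one parameter $h$.

Donoho (1994) characterized the minimax error of a scalar linear functional over a convex set by a modulus of continuity. Neykov (2023) characterized the Euclidean risk over a convex set under direct observation. Both use exactly Gaussian noise, so our lower bounds do not imply theirs. Our setting allows indirect observation, vector-valued targets and nonconvex classes together.

The closest work is that of Juditsky and Nemirovski (2020) on polyhedral estimates, which are related to the Dantzig selector (Candès and Tao, 2007) and to high-confidence sets (Fan, 2013). The elementary upper bound (6) below is their argument. They prove near-optimality for special geometries, such as spectratopes, and later construct such estimates for sparse signals (Juditsky and Nemirovski, 2026). We prove a general converse once the thresholds are allowed to be unequal. It is a stochastic analogue of classical results on optimal recovery (Micchelli and Rivlin, 1977) and the null space property (Cohen et al., 2009).

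The proof borrows from convex geometry. Dadush et al. (2019) established the duality between sub-Gaussian laws and convex sets of large Gaussian measure. Approximating such sets by polyhedra through chaining is due to Talagrand (2021). Softmax couplings with log-concave conditional laws appear in the solution of Talagrand's convexity problem by Hua et al. (2026, Proposition 3.3), and our Lemma 11 is a variant of their construction. To our knowledge, the statistical consequences are new.

### 1.3 Organization and Notation

Section 2 gives the setup. Section 3 presents the estimator and its theory. Section 4 treats heavy-tailed noise, and Section 5 concludes. All proofs are in the appendix.

We write $G$ for a standard Gaussian vector in $\mathbb R^N$ and $a\wedge b$ for $\min\{a,b\}$. The letter $c$ denotes a positive constant that may change between lines, and $a\lesssim b$ means $a\le cb$. Constants are universal unless stated otherwise. A set is *balanced* if it is nonempty and closed under multiplication by scalars in $[-1,1]$. We fix a failure probability $\alpha\in(0,1/8]$.

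## 2. Preliminaries

For the target $k=0$ and the sources $k=1,\dots,K$, we observe

$$y^{(k)}=X^{(k)}\beta_*^{(k)}+\epsilon^{(k)}\in\mathbb R^{n_k}.$$

The designs are fixed and known, and each task is scaled by a known bound on its noise level. With $\theta=(\beta^{(0)},\dots,\beta^{(K)})$, the stacked model is

$$y=A\theta_*+\epsilon\in\mathbb R^N.\tag{2}$$

We let $\theta$ range over any real vector space and $A$ be any linear map. Its target block is denoted by $A_0$.

The loss is a seminorm $\|\cdot\|$, typically depending only on $\beta^{(0)}$. The *fused-regularizer* $\mathcal R$ is another seminorm, which measures the source-target contrasts. Structural knowledge is described by a balanced set $\mathcal F$. We define

$$\Theta(h)=\{\theta\in\mathcal F:\mathcal R(\theta)\le h\},\qquad \mathcal F_2=\{(\theta-\theta')/2:\theta,\theta'\in\mathcal F\},$$

and define $\Theta_2(h)$ like $\Theta(h)$ with $\mathcal F_2$ in place of $\mathcal F$. All these sets are balanced. If $\mathcal F$ is convex, then $\mathcal F_2=\mathcal F$.

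**Example 1 (Sparse regression).** Take $\mathcal F=\{\theta:\|\beta^{(0)}\|_0\le s\}$, $\mathcal R(\theta)=\max_k\|\beta^{(k)}-\beta^{(0)}\|_1$ and $\|\theta\|=\|\beta^{(0)}\|_2$. Then $\Theta(h)$ is the space $\Theta(s,h)$ of He et al. (2026), and $\Theta_2(h)=\Theta(2s,h)$.

**Example 2 (Nonparametric regression).** Let each $\beta^{(k)}$ be a function, and let $X^{(k)}$ evaluate it at the design points of task $k$. The set $\mathcal F$ may restrict $\beta^{(0)}$ to a Hölder or Besov ball, and $\mathcal R$ may be the largest norm of a contrast in any function space. Here $\mathcal F_2=\mathcal F$.

**Assumption 1 (Concentration).** *The law of $\epsilon$ belongs to the class $\mathcal P_{\rm sg}$ defined by $P(|\langle u,\epsilon\rangle|>t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t>0$.*

This covers independent sub-Gaussian errors whose distributions differ across tasks. It also permits dependence. Our lower bounds use a much smaller class. For $\eta\in(0,1]$, let $\mathcal P_\eta$ consist of the mean-zero laws with a smooth density $e^{-U}$ satisfying

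$$I\preceq\nabla^2U\preceq(1+\eta)I.$$

Then $N(0,I)\in\mathcal P_\eta\subset\mathcal P_{\rm sg}$. For a parameter set $\mathcal G$ and a noise class $\mathcal P$, the minimax error is

$$\mathfrak M(\mathcal G,\mathcal P)=\inf\Big\{r:\text{ some estimator }\check\theta\text{ has }\sup_{\theta_*\in\mathcal G,\,P\in\mathcal P}P(\|\check\theta-\theta_*\|>r)\le\alpha\Big\}.$$

## 3. Optimal One-step Parameter Transfer

### 3.1 Transfer with a Fused-regularizer and a Polyhedral Constraint

For a sequence $v=(v_i)_{i\ge1}$ of unit vectors in $\mathbb R^N$, define

$$\mathcal C(v)=\{x:|\langle v_i,x\rangle|\le\lambda_i\text{ for all }i\},\qquad\lambda_i=\sqrt{2\log(4i^2/\alpha)}.\tag{3}$$

This set is a polyhedron. Indeed, finitely many of the constraints bound the projection of $x$ onto the span of the $v_i$, and the late constraints are then redundant because $\lambda_i\to\infty$. Under Assumption 1, a union bound gives

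$$P(\epsilon\notin\mathcal C(v))\le\sum_{i\ge1}\frac{\alpha}{2i^2}\le\alpha.\tag{4}$$

We estimate $\theta_*$ by

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal F}\big\{\mathcal R(\theta):y-A\theta\in\mathcal C(v)\big\}.\tag{5}$$

In Example 1, this is one linear program for each candidate support. The gradient constraint of *TransMission* has the form (3), with the normalized target columns as directions and one common threshold. Here the directions may combine residuals from different tasks, and the thresholds grow along the sequence.

Suppose $\epsilon\in\mathcal C(v)$. Then $\theta_*$ is feasible. For every feasible $\hat\theta$ with $\mathcal R(\hat\theta)\le\mathcal R(\theta_*)$, the half-error $\Delta=(\hat\theta-\theta_*)/2$ satisfies

$$\Delta\in\mathcal F_2,\qquad A\Delta\in\mathcal C(v),\qquad\mathcal R(\Delta)\le\mathcal R(\theta_*).\tag{6}$$

### 3.2 Theoretical Properties

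The main theorem shows that, with well-chosen directions, (6) recovers every guarantee that any method can give.

**Theorem 2.** *Let $\rho:[0,\infty)\to[0,\infty]$ be nondecreasing and let $\eta\in(0,1]$. Suppose that some estimator $\check\theta$ satisfies*

$$P\big(\|\check\theta-\theta_*\|>\rho(\mathcal R(\theta_*))\big)\le\alpha\tag{7}$$

*for all $\theta_*\in\mathcal F_2$ and all noise laws in $\mathcal P_\eta$. Then there is a deterministic sequence $v$ with the following property. Under Assumption 1, with probability at least $1-\alpha$ and simultaneously for all $\theta_*\in\mathcal F$, problem (5) is feasible and every solution satisfies*

$$\|\hat\theta-\theta_*\|\le c\,\eta^{-1/2}\rho(\mathcal R(\theta_*)).$$

The competitor may be a two-step method, a source-detection method or a Bayes rule. It may trade accuracy at one value of $h$ against accuracy at another. A single constraint matches the whole curve $\rho$, even if $\theta_*$ is chosen after seeing the noise.

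**Remark 3.** *The proof isolates the following condition on the designs: for some $v$,*

$$\theta\in\mathcal F_2\ \text{ and }\ A\theta\in\mathcal C(v)\quad\Longrightarrow\quad\|\theta\|\le\rho(\mathcal R(\theta)).$$

*By (6), it suffices for error $2\rho$ on $\mathcal F$. By Lemma 13, it is necessary, up to the factor $c\eta^{-1/2}$, for error $\rho$ on $\mathcal F_2$. In this sense it is the weakest possible substitute for restricted strong convexity.*

We next identify the optimal error. For a balanced set $\mathcal G$, define the *sub-Gaussian modulus*

$$\Omega(\mathcal G)=\sup\big\{r\geq0:\ \exists\,\Delta\text{ with }\operatorname{law}(A\Delta)\in\mathcal P_{\rm sg}\text{ and }P(\|\Delta\|\ge r)>\alpha\big\},\tag{8}$$

where $\Delta$ is a random element of $\mathcal G$ taking finitely many values. Thus $\Omega$ measures how large a parameter can be while its signal still passes for noise.

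**Theorem 4.** *For every $h\ge0$ and $\eta\in(0,1]$,*

$$\sqrt\eta\;\Omega(\Theta(h))\ \lesssim\ \mathfrak M(\Theta(h),\mathcal P_\eta)\ \le\ \mathfrak M(\Theta(h),\mathcal P_{\rm sg})\ \lesssim\ \Omega(\Theta_2(h)).$$

For convex $\mathcal F$, this determines the minimax error under Assumption 1 up to universal constants. In Example 1, it places that error between $\Omega(\Theta(s,h))$ and $\Omega(\Theta(2s,h))$ for every collection of designs.

**Remark 5.** *Neither $\Theta_2(h)$ in the upper bound nor the condition $\eta>0$ can be dropped.*

*First, take $s=1$, $h=0$ and nonzero columns, two of which coincide in every task. Then $\Omega(\Theta(1,0))$ is finite, but the minimax error is infinite.*

*Second, let $y_i=\mu+\gamma_i+\epsilon_i$ with at most $N/10$ nonzero $\gamma_i$, and take the loss $|\mu|$. Choose $\mu=1/20$ and independent $-\gamma_i\sim{\rm Ber}(1/20)$, resetting the parameter to zero if it is not sparse enough. Hoeffding's inequality gives $\Omega\ge1/20$ for large $N$. With exactly Gaussian noise, however, $\mu$ is consistently estimable even with $N/5$ nonzero $\gamma_i$ (Kotekal and Gao, 2025).*

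### 3.3 Adaptation and Negative Transfer

Theorem 2 matches any attainable curve. We now ask how close an attainable curve can be to that of an oracle who knows $h$. Write $\Omega(h)=\Omega(\Theta_2(h))$, and let $\Omega_T$ be the modulus of $\mathcal F_2$ computed with $A_0$ in place of $A$. By Theorem 4, $\Omega(h)$ is at most a constant times the oracle minimax error over $\Theta_2(h)$. Likewise, $\Omega_T$ is at most a constant times the target-only minimax error over $\mathcal F_2$.

Following He et al. (2026), we add a constraint that uses only target data.

---

**Algorithm 1** Safeguarded transfer

**Input:** data $y$, directions $v$ in $\mathbb R^N$ and $v^T$ in $\mathbb R^{n_0}$.

1. Form $\mathcal C_T=\{\theta\in\mathcal F:y^{(0)}-A_0\theta\in\mathcal C(v^T)\}$.
2. Let $\hat\theta$ be any minimizer of $\mathcal R(\theta)$ over $\theta\in\mathcal C_T$ subject to $y-A\theta\in\mathcal C(v)$.
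3. If step 2 is infeasible, let $\hat\theta$ be any point of $\mathcal C_T$, or $0$ if $\mathcal C_T$ is empty.

**Output:** $\hat\theta$.

---

**Theorem 6.** *Fix a reference level $r_0>0$. There are sequences $v$ and $v^T$, not depending on $h$, for which every output of Algorithm 1 has the following properties.*

*(a) Suppose Assumption 1 holds, $\theta_*\in\Theta(h)$ and $0<\Omega(h)<\infty$. With probability at least $1-2\alpha$,*

$$\|\hat\theta-\theta_*\|\lesssim\Omega(h)\left(1+\frac{\log\big(2+|\log(r_0/\Omega(h))|\big)}{\log(1/\alpha)}\right)^{1/2}.$$

*(b) Suppose only that the target model holds with $\theta_*\in\mathcal F$ and that the target noise satisfies Assumption 1. With probability at least $1-\alpha$, we have $\|\hat\theta-\theta_*\|\lesssim\Omega_T$, whatever the source responses are.*

When $0<\Omega_T<\infty$, the natural choice is $r_0=\Omega_T$. The ratio $\Omega_T/\Omega(h)$ is then the gain from transfer. At the usual level $\alpha=1/p$, adaptation costs only a constant as long as this gain is below $e^p$. At a fixed level, the extra factor can be unavoidable.

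**Proposition 7.** *Let $\alpha=1/8$. For every large $K$, there is a problem with scalar task parameters, convex $\mathcal F$ and a weighted fused-regularizer such that $\Omega_T/\Omega(0)\le6K^K$ and the following holds. Even under $N(0,I)$ noise, no estimator satisfies (7) for all $\theta_*$ with*

$$\rho(h)=\tfrac1{16}\sqrt{\log K}\;\mathfrak M(\Theta(h),\mathcal P_{\rm sg}).$$

### 3.4 Explicit Convergence Rates

We now specialize to Example 1 with $K\geq1$. Write $\hat\Sigma_k=X^{(k)\top}X^{(k)}/n_k$. The first result uses the curvature conditions of He et al. (2026).

**Corollary 8.** *Let $\alpha=1/p\le1/8$ and $n_0=n_T\le n_S=n_1=\dots=n_K$. Suppose that each $\hat\Sigma_k$ has diagonal entries at most one. Suppose also that, for constants $\kappa,\zeta>0$ and all $z$ and $k$,*

$$z^\top\hat\Sigma_kz\ge\kappa\|z\|_2^2-\zeta\frac{\log p}{n_k}\|z\|_1^2,\qquad z^\top\hat\Sigma_0z\le\kappa^{-1}\|z\|_2^2+\zeta\frac{\log p}{n_T}\|z\|_1^2.$$

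*If $n_T\ge cs\log p$, there is one sequence $v$ such that, under Assumption 1 and with probability at least $1-1/p$, the solutions of (5) satisfy*

$$\|\hat\beta^{(0)}-\beta_*^{(0)}\|_2^2\lesssim\frac{s\log p}{N}+\Big(h\sqrt{\frac{\log p}{n_T}}\Big)\wedge h^2\wedge\frac{s\log p}{n_T}$$

*for all $h\ge0$ and all $\theta_*\in\Theta(s,h)$. The constants depend only on $\kappa$ and $\zeta$.*

This is the rate in the lower bound of Li et al. (2022) for homogeneous designs, now attained for any $K$ and without $C_\Sigma$. Unlike *TransMission*, the estimator searches over supports.

The second result needs no curvature. It allows each task to be uninformative about an arbitrary set of features.

**Corollary 9.** *Let $\alpha=1/8$. Suppose that each $X^{(k)}$ has mutually orthogonal columns, with arbitrary norms $a_{kj}\ge0$. Define*

$$\omega=\sup\Big\{\|\beta^{(0)}\|_2:\ \theta\in\Theta(s,h),\ \max_j\sum_{k=0}^Ka_{kj}^2\big(\beta_j^{(k)}\big)^2\le1\Big\}.$$

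*Then*

$$\omega\lesssim\mathfrak M(\Theta(s,h),\{N(0,I)\})\le\mathfrak M(\Theta(s,h),\mathcal P_{\rm sg})\lesssim\big(\log(2K)+\sqrt{\log(2p)}\big)\,\omega.$$

## 4. Parameter Transfer With Heavy-tailed Noise

Sources may have heavier tails than the target. In that case a penalized M-estimator is optimal, provided that its convex loss may couple the residuals of all tasks.

Let $\xi$ be a random vector in $\mathbb R^N$ with finite mean and an even, continuous, strictly positive density. For instance, $\xi$ may have independent entries that are Gaussian in the target and Student-$t_3$ in the sources. Let $\mathcal P(\xi)$ be the class of noise laws with $\mathbb Ef(\epsilon)\le\mathbb Ef(\xi)$ for every convex $f$.

**Theorem 10.** *Let $\rho$ be nondecreasing with $\rho(0)<\infty$. Suppose that some estimator satisfies $\mathbb E\|\check\theta-\theta_*\|\le\rho(\mathcal R(\theta_*))$ for all $\theta_*\in\mathcal F_2$ and all noise laws in $\mathcal P(\xi)$. Then there is an even convex function $\phi\ge0$ such that, for all $\theta_*\in\mathcal F$, every*

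$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal F}\big\{\phi(y-A\theta)+2\rho(\mathcal R(\theta))\big\}\tag{9}$$

*satisfies $\|\hat\theta-\theta_*\|\le2\phi(\epsilon)+4\rho(\mathcal R(\theta_*))$. For every noise law in $\mathcal P(\xi)$, this bound has expectation at most $6\rho(\mathcal R(\theta_*))$.*

## 5. Conclusion and Future Work

In linear models with unknown sub-Gaussian noise, a fused-regularizer and a polyhedral residual constraint suffice for optimal parameter transfer under arbitrary fixed designs. Optimality holds up to universal constants and, for sparse targets, up to a doubling of the sparsity.

Three limitations remain. First, the constraint may have exponentially many faces, and we give no efficient construction. Second, the least favorable noise laws are nearly Gaussian but may be dependent. Our upper bounds apply to independent errors, but we do not claim that the general lower bound does. Third, the argument uses the linearity of (2), so it does not cover general nonlinear M-estimators.

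## Appendix A. Proof of Theorems and Propositions

Besides Gaussian concentration, we use two published results.

* **Brascamp–Lieb inequality** (Brascamp and Lieb, 1976). A density $e^{-U}$ with $\nabla^2U\succeq bI$, $b>0$, has covariance at most $I/b$. Applied to exponential tilts, this also gives $\mathcal P_\eta\subset\mathcal P_{\rm sg}$.
* **Majorizing measure theorem** (Talagrand, 2021, Theorem 2.10.1). Every nonempty bounded $B\subset\mathbb R^N$ has subsets $B_n$ with $|B_n|\le2^{2^n}$ and
$$\sup_{u\in B}\sum_{n\ge0}2^{n/2}\operatorname{dist}(u,B_n)\lesssim\mathbb E\sup_{u\in B}\langle u,G\rangle.$$

### A.1 Proof of Theorem 2

We state three lemmas and prove them in Appendix A.8. The first says that either a convex function with small mean dominates given values, or the noise splits into components centered at the given points.

**Lemma 11.** *Let $\xi$ be as in Section 4, let $\mathcal S\subset\mathbb R^N\times[0,\infty)$, and let $0\le a<\infty$. At least one of the following holds.*

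*(a) There is an even convex $\phi\ge0$ with $\mathbb E\phi(\xi)\le a$ and $\phi(x)\ge b$ for all $(x,b)\in\mathcal S$.*

*(b) There are $(x_1,b_1),\dots,(x_m,b_m)\in\mathcal S$ and a random index $J\in\{-m,\dots,m\}$ with*

$$\mathbb E[\xi\mid J]=x_J,\qquad\mathbb Eb_J>a,$$

*where $x_{-i}=-x_i$, $b_{-i}=b_i$, $x_0=0$ and $b_0=0$. Moreover, each function $w_i(x)=P(J=i\mid\xi=x)$ is smooth, positive and log-concave.*

**Lemma 12.** *There is a universal $L\ge1$ with the following property. If $D\subset\mathbb R^N$ is closed, symmetric and convex with $P(G\in D)\ge1-4\alpha$, then $\mathcal C(v)\subset LD$ for some $v$.*

For a balanced set $\mathcal G$, write $\operatorname{rad}(\mathcal G,v)=\sup\{\|\theta\|:\theta\in\mathcal G,\ A\theta\in\mathcal C(v)\}$.

**Lemma 13.** *Let $\mathcal G$ be balanced.*

*(i) Suppose (7) holds with a nondecreasing $\rho$, for all $\theta_*\in\mathcal G$ and all noise laws in $\mathcal P_\eta$. Then, for some $v$, every $\theta\in\mathcal G$ with $A\theta\in\mathcal C(v)$ satisfies $\|\theta\|\le3L\eta^{-1/2}\rho(\mathcal R(\theta))$.*

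*(ii) Every $v$ satisfies $\operatorname{rad}(\mathcal G,v)\ge\Omega(\mathcal G)$, and some $v$ satisfies $\operatorname{rad}(\mathcal G,v)\le L\,\Omega(\mathcal G)$.*

To prove the theorem, take $v$ from Lemma 13(i) with $\mathcal G=\mathcal F_2$. By (4), the event $\{\epsilon\in\mathcal C(v)\}$ has probability at least $1-\alpha$, and it does not involve $\theta_*$. On this event, (6) gives

$$\|\hat\theta-\theta_*\|=2\|\Delta\|\le6L\eta^{-1/2}\rho(\mathcal R(\Delta))\le6L\eta^{-1/2}\rho(\mathcal R(\theta_*)).\qquad\blacksquare$$

### A.2 Proof of Theorem 4

Let $r>\mathfrak M(\Theta(h),\mathcal P_\eta)$. Apply Lemma 13(i) with $\mathcal G=\Theta(h)$ and $\rho\equiv r$. By part (ii), the resulting $v$ satisfies

$$\Omega(\Theta(h))\le\operatorname{rad}(\Theta(h),v)\le3L\eta^{-1/2}r.$$

This proves the first inequality. The second follows from $\mathcal P_\eta\subset\mathcal P_{\rm sg}$.

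For the third, choose $v$ with $\operatorname{rad}(\Theta_2(h),v)\le L\Omega(\Theta_2(h))$. Fix a sequence in $\Theta(h)$ whose image under $A$ is dense in $A\Theta(h)$. Let $\hat\theta$ be its first element with $y-A\hat\theta\in2\mathcal C(v)$, or $0$ if there is none. This estimator is measurable.

If $\epsilon\in\mathcal C(v)$, such an element exists, because $\mathcal C(v)$ contains a ball around the origin. Then $(\hat\theta-\theta_*)/3$ lies in $\Theta_2(h)$ and its image lies in $\mathcal C(v)$. Hence $\|\hat\theta-\theta_*\|\le3L\Omega(\Theta_2(h))$. $\blacksquare$

### A.3 Proof of Theorem 6

For (b), apply Lemma 13(ii) to $A_0$ and $\mathcal F_2$ to obtain $v^T$. If $\epsilon^{(0)}\in\mathcal C(v^T)$, then $\theta_*\in\mathcal C_T$, so the output also lies in $\mathcal C_T$. Half their difference lies in $\mathcal F_2$ and is mapped by $A_0$ into $\mathcal C(v^T)$. Therefore $\|\hat\theta-\theta_*\|\le2L\Omega_T$.

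For (a), we use a geometric scale of errors, as in Lepski (1991). For $l\in\mathbb Z$, let $\mathcal G_l$ be the union of $\{0\}$ and all sets $\Theta_2(h)$ with $\Omega(h)\le2^lr_0$. These sets are nested and (8) involves only finitely many points, so $\Omega(\mathcal G_l)\le2^lr_0$. Choose $v^{(l)}$ with $\operatorname{rad}(\mathcal G_l,v^{(l)})\le L2^lr_0$.

Enumerate $\mathbb Z$ by positive integers $j=j(l)\le2|l|+1$. Merge the sequences diagonally into one sequence $v$, so that $v_i^{(l)}$ has position $n\le(i+j)^2\le4i^2j^2$. Then

$$\lambda_n^2\le2\log(64i^4j^4/\alpha)\le3\lambda_i^2+8\log j\le D_l^2\lambda_i^2,\qquad D_l^2:=3+\frac{4\log(2|l|+1)}{\log(1/\alpha)}.$$

Thus $\mathcal C(v)\subset D_l\,\mathcal C(v^{(l)})$ for every $l$.

With probability at least $1-2\alpha$, the true parameter is feasible in step 2, and (6) holds. Take $l=\lceil\log_2(\Omega(h)/r_0)\rceil$. Then $\Delta/D_l\in\mathcal G_l$ and $A\Delta/D_l\in\mathcal C(v^{(l)})$. It follows that $\|\hat\theta-\theta_*\|\le2LD_l2^lr_0\le4LD_l\,\Omega(h)$. $\blacksquare$

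### A.4 Proof of Proposition 7

Let $\sigma_k=K^{-k}$ and $y^{(k)}=\beta^{(k)}/\sigma_k+\epsilon^{(k)}\in\mathbb R$ for $0\le k\le K$. Take

$$\mathcal F=\mathbb R^{K+1},\qquad\|\theta\|=|\beta^{(0)}|,\qquad\mathcal R(\theta)=\max_kK^{-k}|\beta^{(k)}-\beta^{(0)}|.$$

The tail bound in Assumption 1 gives $\Omega_T\le3$. A deterministic vector of norm at most one has a law in $\mathcal P_{\rm sg}$, so the parameter with all entries $\sigma_K/2$ gives $\Omega(0)\ge\sigma_K/2$. Hence $\Omega_T/\Omega(0)\le6K^K$.

Put $M=\frac12\sqrt{\log K}$. For $1\le k\le K$, let $\theta_k$ have entries $\beta^{(j)}=M\sigma_{k-1}$ for $j<k$, and zero otherwise. Then $h_k:=\mathcal R(\theta_k)=K^{-k}M\sigma_{k-1}$. On $\Theta(h_k)$, the estimator $\sigma_{k-1}y^{(k-1)}$ has bias at most $K^{k-1}h_k\le\sigma_{k-1}$. Using it, and using $\sigma_Ky^{(K)}$ on $\Theta(0)$, we get

$$\mathfrak M(\Theta(h_k),\mathcal P_{\rm sg})\le4\sigma_{k-1},\qquad\mathfrak M(\Theta(0),\mathcal P_{\rm sg})\le3\sigma_K.$$

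Suppose (7) holds with the stated $\rho$. The event $\{\|\check\theta\|\le3M\sigma_K/8\}$ then has probability at least $7/8$ at $\theta_*=0$, and at most $1/8$ at each $\theta_k$.

However, $\|A\theta_k\|_2^2\le2M^2$, and $\langle A\theta_k,A\theta_l\rangle\le2M^2/K$ for $k\ne l$. The $\chi^2$ divergence of the uniform mixture of the laws $N(A\theta_k,I)$ from $N(0,I)$ is therefore

$$\frac1{K^2}\sum_{k,l}e^{\langle A\theta_k,A\theta_l\rangle}-1\le K^{-1/2}+e^{(\log K)/(2K)}-1\longrightarrow0.$$

This is a contradiction for large $K$. $\blacksquare$

### A.5 Proof of Corollary 8

For $x=(x^{(0)},\dots,x^{(K)})\in\mathbb R^N$, consider the three seminorms

$$\frac{\|X^{(0)\top}x^{(0)}\|_\infty}{\sqrt{n_T}},\qquad\frac1K\sum_{k=1}^K\frac{\|X^{(k)\top}x^{(k)}\|_\infty}{\sqrt{n_S}},\qquad\frac{\|\sum_{k=0}^KX^{(k)\top}x^{(k)}\|_\infty}{\sqrt N}.$$

Each is 1-Lipschitz and has Gaussian mean $O(\sqrt{\log p})$. By concentration, the set $D$ on which all three are at most $c\sqrt{\log p}$ has Gaussian measure at least $1-1/p$. Take $v$ from Lemma 12 and work on the event $\epsilon\in\mathcal C(v)$.

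Write the blocks of $\Delta$ in (6) as $u+d_k$, where $d_0=0$, $\|u\|_0\le2s$ and $\|d_k\|_1\le h$. Put $\pi_k=n_k/N$, $\mu_T=\sqrt{\log p/n_T}$ and $\mu_N=\sqrt{\log p/N}$. Since $A\Delta\in LD$ and $n_S\ge n_T$,

$$\|\hat\Sigma_0u\|_\infty\lesssim\mu_T,\qquad\sum_{k\ge1}\pi_k\|\hat\Sigma_k(u+d_k)\|_\infty\lesssim\mu_T,\qquad\Big\|\sum_{k\ge0}\pi_k\hat\Sigma_k(u+d_k)\Big\|_\infty\lesssim\mu_N.\tag{A.1}$$

Because $s\mu_T^2$ is small, $u^\top\hat\Sigma_ku\ge\kappa\|u\|_2^2/2$ for every $k$. We derive three bounds.

*First bound.* The first inequality in (A.1) gives $\|u\|_2^2\lesssim\sqrt s\mu_T\|u\|_2$, so $\|u\|_2^2\lesssim s\mu_T^2$.

*Second bound.* Let $q^2=\sum_k\pi_ku^\top\hat\Sigma_ku$. The diagonal condition gives $d_k^\top\hat\Sigma_kd_k\le h^2$. The last inequality in (A.1) and Cauchy–Schwarz yield $q^2\le c\sqrt s\mu_N\|u\|_2+qh$. Since $\|u\|_2\lesssim q$, we obtain $\|u\|_2^2\lesssim s\mu_N^2+h^2$.

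*Third bound.* We show that $\|u\|_2^2\lesssim s\mu_N^2+h\mu_T$. By the first bound, we may assume $h\le s\mu_T$, so that $h\mu_T\le1$. From (A.1),

$$\sum_k\pi_k(u+d_k)^\top\hat\Sigma_k(u+d_k)\lesssim\sqrt s\mu_N\|u\|_2+h\mu_T.$$

Set $\bar d=\sum_k\pi_kd_k$ and $z=u+\bar d$. Jensen's inequality and the lower curvature condition give

$$\|z\|_2^2\lesssim\sqrt s\mu_N\|u\|_2+s\mu_T^2\|u\|_2^2+h\mu_T.\tag{A.2}$$

If $S$ is the support of $u$, then $u=z_S-\bar d_S$. Therefore

$$u^\top\hat\Sigma_0u\le(u^\top\hat\Sigma_0u)^{1/2}(z_S^\top\hat\Sigma_0z_S)^{1/2}+ch\mu_T.$$

The upper curvature condition now gives $\|u\|_2^2\lesssim\|z\|_2^2+h\mu_T$. Insert (A.2) and absorb the term $s\mu_T^2\|u\|_2^2$ to obtain the third bound.

The minimum of the three bounds is at most the stated rate. $\blacksquare$

### A.6 Proof of Corollary 9

*Lower bound.* Take $\theta$ feasible in the definition of $\omega$, with $\beta^{(0)}\ne0$. Multiply coordinate $j$ of every task by $\varsigma_j/2$, where the $\varsigma_j$ are independent uniform signs. The result lies in $\Theta(s,h)$, and flipping one sign moves the mean of $y$ by at most one.

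For each $j$ in the support of $\beta^{(0)}$, any estimator therefore gets the sign wrong with probability at least $P(N(0,1)>1/2)>0.3$. Let $H\in[0,1]$ be the fraction of $\|\beta^{(0)}\|_2^2$ carried by the wrong coordinates. Then $\mathbb EH>0.3$, so $P(H>0.15)>0.15>\alpha$. The squared error is at least $H\|\beta^{(0)}\|_2^2/4$, which proves the lower bound.

*Upper bound.* By Theorem 4, it suffices to bound $\Omega(\Theta(2s,h))$. Let $r>0$ and $\Delta$ be as in (8), with target block $u$. Shrinking an outcome of $\Delta$ toward zero preserves the tail bound. We may thus assume that $\|u\|_2=r$ on an event $E$ with $P(E)>1/8$, and that $\Delta=0$ off $E$.

For $l\ge0$, let $E_{jl}=\{2^{-l-1}r<|u_j|\le2^{-l}r\}$ and $\pi_{jl}=P(E_{jl}\mid E)$. Then $\sum_{j,l}\pi_{jl}4^{-l}\ge1$. Discard the pairs with $\pi_{jl}<1/(8p)$, which removes at most $1/6$ from this sum. For each remaining pair, define

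$$m_{jl}^{(k)}=\mathbb E\big[\operatorname{sign}(u_j)\Delta_j^{(k)}\mid E_{jl}\big],\qquad0\le k\le K.$$

Let $b\in\mathbb R^{K+1}$ be a unit vector. By orthogonality, $\sum_kb_ka_{kj}\Delta_j^{(k)}$ is the inner product of $A\Delta$ with a vector of norm at most one. Since $P(E_{jl})\ge1/(64p)$, integrating its sub-Gaussian tail bounds its conditional absolute mean by $c\sqrt{\log(2p)}$. Maximizing over $b$ gives

$$\sum_ka_{kj}^2\big(m_{jl}^{(k)}\big)^2\lesssim\log(2p).\tag{A.3}$$

Now draw a parameter $\theta$ independently across $j$. Its $j$th coordinates across tasks equal $m_{jl}$ with probability $\pi_{jl}$, and are zero with the remaining probability. Three facts hold.

* The ratio $\|\beta^{(0)}\|_2^2/r^2$ is a sum of independent $[0,1]$ variables with total mean at least $5/24$. By the Paley–Zygmund inequality, it exceeds $1/10$ with probability at least $0.04$.
* We have $\mathbb E\|\beta^{(0)}\|_0\le2s$, so $\|\beta^{(0)}\|_0\le200s$ with probability at least $0.99$.
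* Each $\|\beta^{(k)}-\beta^{(0)}\|_1$ is a sum of independent $[0,h]$ variables with total mean at most $h$. By Chernoff's bound, all $K$ sums are at most $h(2+\log(100K))$ with probability at least $0.99$.

Fix an outcome with all three properties. Keep the $s$ coordinates where $|\beta_j^{(0)}|$ is largest, and set the others to zero in every task. Then $\|\beta^{(0)}\|_2^2\ge r^2/2000$. By (A.3), dividing by $c(\log(2K)+\sqrt{\log(2p)})$ gives a feasible point for $\omega$. $\blacksquare$

### A.7 Proof of Theorem 10

Apply Lemma 11 with $a=\rho(0)$ and

$$\mathcal S=\big\{\big(A\theta,\ (\|\theta\|-\rho(\mathcal R(\theta)))_+\big):\theta\in\mathcal F_2\big\}.$$

Zero noise belongs to $\mathcal P(\xi)$, so $\|\check\theta(\pm x)\|\ge b$ for all $(x,b)\in\mathcal S$. Suppose alternative (b) holds. By Jensen's inequality, $x_J=\mathbb E[\xi\mid J]$ has a law in $\mathcal P(\xi)$. Using it as the noise at $\theta_*=0$ gives

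$$\rho(0)\ge\mathbb E\|\check\theta(x_J)\|\ge\mathbb Eb_J>\rho(0),$$

which is impossible. Hence there is an even convex $\phi\ge0$ with $\mathbb E\phi(\xi)\le\rho(0)$ and $\|\theta\|\le\phi(A\theta)+\rho(\mathcal R(\theta))$ on $\mathcal F_2$.

Let $Q$ be the objective in (9), and let $\Delta=(\hat\theta-\theta_*)/2$. Since $\mathcal R(\Delta)\le\max\{\mathcal R(\hat\theta),\mathcal R(\theta_*)\}$ and $\phi$ is even and convex,

$$\|\Delta\|\le\tfrac12Q(\hat\theta)+\tfrac12Q(\theta_*)\le Q(\theta_*)=\phi(\epsilon)+2\rho(\mathcal R(\theta_*)).$$

Finally, $\mathbb E\phi(\epsilon)\le\mathbb E\phi(\xi)\le\rho(0)\le\rho(\mathcal R(\theta_*))$. $\blacksquare$

### A.8 Proof of Lemmas

**Proof of Lemma 11.** If $\mathcal S$ is empty, take $\phi=0$. Otherwise let $(x_i,b_i)_{i\ge1}$ be a dense sequence in $\mathcal S$, and suppose (b) fails.

Fix $m$ and put $t=1/(m\log(2m+1))$. For $z=(z_1,\dots,z_m)\in(\mathbb R^N)^m$, set $z_{-i}=-z_i$ and $z_0=0$. For $|i|\le m$, define

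$$\ell_i(x)=b_i+\langle z_i,x-x_i\rangle,\qquad\phi_z=t\log\sum_{|i|\le m}e^{\ell_i/t},\qquad w_i=e^{(\ell_i-\phi_z)/t}.$$

We have $\ell_0=0$ and $\ell_{-i}(x)=\ell_i(-x)$. Thus $\phi_z$ is even, convex and nonnegative, and $\phi_z(x_i)\ge b_i$. The weights $w_i$ are smooth, positive and log-concave. They sum to one and satisfy $w_{-i}(x)=w_i(-x)$.

The function $F(z)=\mathbb E\phi_z(\xi)$ is finite and differentiable by dominated convergence. Since $\xi$ has a positive density, there are constants $c_i>0$ such that

$$F(z)\ge\mathbb E\langle z_i,\xi-x_i\rangle_+\ge c_i\|z_i\|_2,\qquad 1\le i\le m.$$

So $F$ has a minimizer $z$. At this point, the symmetry of $\xi$ gives

$$0=\nabla_{z_i}F=\mathbb E[w_i(\xi)(\xi-x_i)]+\mathbb E[w_{-i}(\xi)(-\xi-x_i)]=2\,\mathbb E[w_i(\xi)(\xi-x_i)].$$

Draw $J$ with $P(J=i\mid\xi)=w_i(\xi)$. The last display gives $\mathbb E[\xi\mid J=i]=x_i$ for $i\ge1$, and symmetry gives the same for $i\le0$. In particular, $\mathbb E\ell_J(\xi)=\mathbb Eb_J$, and this is at most $a$ because (b) fails. Moreover,

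$$\phi_z=\sum_iw_i\ell_i-t\sum_iw_i\log w_i\le\sum_iw_i\ell_i+\frac1m.$$

Writing $\phi_m$ for this function, we conclude that $\mathbb E\phi_m(\xi)\le a+1/m$.

By convexity, $\phi_m(x)$ is at most the average of $\phi_m$ over the unit ball around $x$. The density of $\xi$ is locally bounded below, so the $\phi_m$ are locally uniformly bounded. A subsequence therefore converges locally uniformly to an even convex $\phi\ge0$ (Rockafellar, 1970, Theorem 10.9). Fatou's lemma gives $\mathbb E\phi(\xi)\le a$. Also $\phi(x_i)\ge b_i$ for all $i$, and continuity extends this to $\mathcal S$. Thus (a) holds. $\blacksquare$

**Proof of Lemma 12.** Let $B=\{u:|\langle u,x\rangle|\le1\text{ for all }x\in D\}$. By the bipolar theorem, $D=\{x:\sup_{u\in B}\langle u,x\rangle\le1\}$. Each $u\in B$ has $P(|\langle u,G\rangle|>1)\le4\alpha\le1/2$, so

$$\|u\|_2\lesssim1/\sqrt{\log(1/\alpha)}.$$

The variable $\sup_{u\in B}\langle u,G\rangle$ has median at most one and is a Lipschitz function of $G$ with bounded constant. Its mean is therefore bounded by a universal constant.

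Take the sets $B_n$ from the majorizing measure theorem, and let $\Pi_n u$ be a nearest point to $u$ in $B_n$. Choose $n_*$ with $2^{n_*}\le\log(1/\alpha)<2^{n_*+1}$. Every $u\in B$ satisfies

$$u=\Pi_{n_*}u+\sum_{n>n_*}(\Pi_nu-\Pi_{n-1}u).$$

As $u$ varies, the term at level $n\geq n_*$ takes at most $2^{2^{n+1}}$ values. Normalize the nonzero values and list them level by level to form $v$, padding with arbitrary unit vectors if the list is finite. A vector at level $n$ has index $i\le2^{2^{n+2}}$, so its threshold satisfies $\lambda_i\lesssim2^{n/2}$. For $x\in\mathcal C(v)$ and $u\in B$, we get

$$\langle u,x\rangle\lesssim2^{n_*/2}\|\Pi_{n_*}u\|_2+\sum_{n>n_*}2^{n/2}\big(\operatorname{dist}(u,B_n)+\operatorname{dist}(u,B_{n-1})\big)\lesssim1.$$

Hence $x\in LD$ for a universal $L\ge1$. $\blacksquare$

**Proof of Lemma 13.** Both parts use the same dichotomy. Let $\mathcal B\subset\mathcal G$ be symmetric. Apply Lemma 11 with $\xi=G$, $a=2\alpha$ and $\mathcal S=\{(A\theta,1):\theta\in\mathcal B\}$.

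In case (a), the set $D=\{\phi\le1/2\}$ is closed, symmetric, convex and disjoint from $A\mathcal B$. By Markov's inequality, $P(G\in D)\ge1-4\alpha$. Lemma 12 then gives a sequence $v$ such that

$$\theta\in\mathcal G\ \text{ and }\ A\theta\in\mathcal C(v)\quad\Longrightarrow\quad\theta/L\in\mathcal G\setminus\mathcal B.\tag{A.4}$$

In case (b), there are finitely many $\theta_i\in\mathcal B$, with $\theta_{-i}=-\theta_i$ and $\theta_0=0$, such that

$$\mathbb E[G\mid J]=A\theta_J,\qquad P(J\ne0)>2\alpha.\tag{A.5}$$

For each part we choose $\mathcal B$ and rule out (A.5).

*Part (i).* Put $\tau^2=\eta/(1+\eta)$ and $\mathcal B=\{\theta\in\mathcal G:\tau\|\theta\|>2\rho(\mathcal R(\theta))\}$. Suppose (A.5) holds. Let $G'$ be a standard Gaussian vector independent of $(G,J)$, and set

$$y=\tau G+\sqrt{1-\tau^2}\,G'.$$

Unconditionally, $y\sim N(0,I)$. It therefore follows model (2) with $\theta_*=0$, and (7) gives

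$$P(\|\check\theta(y)\|>\rho(0))\le\alpha.\tag{A.6}$$

Conditionally on $J=i\ne0$, we have

$$y=A(\tau\theta_i)+\epsilon,\qquad\epsilon=\tau W+\sqrt{1-\tau^2}\,G',\qquad W=G-A\theta_i.$$

We check that the conditional law of $\epsilon$ lies in $\mathcal P_\eta$. It has mean zero by (A.5). It has a smooth density $e^{-U}$, and differentiating the Gaussian convolution gives

$$\nabla^2U(x)=\frac{I}{1-\tau^2}-\frac{\tau^2}{(1-\tau^2)^2}\operatorname{Cov}(W\mid\epsilon=x,\,J=i).$$

Since $w_i$ is log-concave, the negative log-density of $W$ given $J=i$ has Hessian at least $I$. Conditioning further on $\epsilon=x$ adds $\tau^2I/(1-\tau^2)$ to that Hessian. By the Brascamp–Lieb inequality, the covariance above is at most $(1-\tau^2)I$. Hence

$$I\preceq\nabla^2U\preceq\frac{I}{1-\tau^2}=(1+\eta)I.$$

We may thus apply (7) at $\tau\theta_i\in\mathcal G$. With conditional probability at least $1-\alpha$,

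$$\|\check\theta(y)\|\ge\tau\|\theta_i\|-\rho(\mathcal R(\theta_i))>\rho(\mathcal R(\theta_i))\ge\rho(0).$$

So $P(\|\check\theta(y)\|>\rho(0))>2\alpha(1-\alpha)>\alpha$, which contradicts (A.6). Therefore (A.4) holds. For $\theta\in\mathcal G$ with $A\theta\in\mathcal C(v)$, it yields

$$\|\theta\|\le2L\tau^{-1}\rho(\mathcal R(\theta/L))\le3L\eta^{-1/2}\rho(\mathcal R(\theta)).$$

*Part (ii).* Let $\Delta$ and $r$ be as in (8), and let $v$ be arbitrary. By (4), $P(A\Delta\notin\mathcal C(v))\le\alpha$. Some outcome therefore has both $\|\Delta\|\ge r$ and $A\Delta\in\mathcal C(v)$. This shows that $\operatorname{rad}(\mathcal G,v)\ge\Omega(\mathcal G)$.

Conversely, take $\mathcal B=\{\theta\in\mathcal G:\|\theta\|>\Omega(\mathcal G)\}$ and suppose (A.5) holds. Jensen's inequality gives $\mathbb Ee^{\langle u,A\theta_J\rangle}\le e^{\|u\|_2^2/2}$ for all $u$, so the law of $A\theta_J$ lies in $\mathcal P_{\rm sg}$. Then $\Delta=\theta_J$ and $r=\min_{i\ne0}\|\theta_i\|>\Omega(\mathcal G)$ contradict (8). Therefore (A.4) holds, and $\operatorname{rad}(\mathcal G,v)\le L\,\Omega(\mathcal G)$. $\blacksquare$
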